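# Exact and Near-Exact Schedulability Bounds for Parallel Real-Time Tasks That Join and Leave at Run Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A utilization-tensity bound certifies a system of parallel DAG tasks from two numbers, the normalized utilization $U$ and the maximum tensity $\gamma$. We study such bounds for open systems, where only the currently active tasks count towards $U$. The bounds must hold for every number of processors, and vertices may finish early.

For arbitrary deadlines, Global Deadline-Monotonic (G-DM) scheduling guarantees all deadlines at $U\le1$ if and only if $\gamma\le(1-U)(1-2U+U^2/2)$. For implicit deadlines, Global Rate-Monotonic (G-RM) scheduling guarantees them if $U\le 2+\gamma-\sqrt{\gamma^2+6\gamma+2}$. This second bound is exact for $\gamma\ge1/\sqrt8$. For smaller $\gamma$ it is numerically within $0.0071$ of an explicit upper bound. Our upper bounds apply to every static priority assignment.

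As $\gamma\to1$ with implicit deadlines, G-RM attains $(1+o(1))(1-\gamma)/3$. This is asymptotically optimal among all job-level fixed-priority rules that use only release times and deadlines. The bound of Global EDF is only $(1+o(1))(1-\gamma)^2/2$.

## I. Introduction

The analysis of Liu and Layland [1] gives more than a test. Their utilization bound is exact, and no other static priority assignment improves on it.

For parallel tasks modeled by Directed Acyclic Graphs (DAGs), a bound must also involve the *tensity*, the critical path length divided by the deadline. Jiang, Guan, Yang, Tang and Yi [2] gave a utilization-tensity bound for G-RM and a capacity augmentation bound of $3.186$. They noticed that their curve crosses the published curve for Global EDF (G-EDF), which suggests that G-RM is the better scheduler at large tensity. A crossing of two sufficient conditions does not settle this, nor does it say whether a third scheduler beats both. They left tightness and arbitrary deadlines open.

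We address these questions for *open systems*, where tasks join, leave and change their parameters at run time. An admission controller keeps the total utilization of the active tasks below a threshold. This is the synthetic utilization model of Abdelzaher et al. [6], applied to DAG tasks. Bounds are especially useful here, because no fixed task set is available for detailed analysis.

With bounds required to hold on any number of processors, and with vertices allowed to finish early, we prove the following.

- **Arbitrary deadlines.** We determine the exact bound of G-DM at every tensity, and show that no static priority assignment has a larger one (Theorems 1 and 3).
- **Implicit deadlines.** We do the same for G-RM at every tensity $\gamma\ge1/\sqrt8\approx0.354$, and give close upper and lower bounds for smaller tensities (Theorems 2 and 4). Its capacity augmentation bound in open systems lies between $3.148$ and $3.159$.
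- **Job-level priorities, implicit deadlines.** G-RM has a strictly larger bound than G-EDF for $\gamma\ge4/9$, and the ratio is unbounded as $\gamma\to1$. In that limit G-RM is optimal among all job-level fixed-priority rules based on release times and deadlines (Theorems 5 and 6).

The sufficient conditions also apply to ordinary sporadic task sets. The tightness and optimality results concern open systems only.

The main difficulty is that delays compound. A job that is stalled in a sequential phase exposes its parallel work late, and that work stalls further jobs. Our key lemma shows that, with implicit deadlines and bounded utilization, the jobs that cause a stall use up at least as much admitted capacity as the stall gains.

## II. Model

Tasks execute on $m$ identical unit-speed processors in continuous time. Task $\tau_i$ has a period (minimum release separation) $T_i$, a relative deadline $D_i$, and a DAG whose vertices carry worst-case execution times (WCETs). The *volume* $C_i$ is the sum of the WCETs. The *critical path length* $L_i$ is their largest sum along a path. Deadlines are *implicit* if $D_i=T_i$ for all $i$. The *share* and the *tensity* of $\tau_i$ are

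$$u_i=\frac{C_i}{m\min\{T_i,D_i\}},\qquad \gamma_i=\frac{L_i}{D_i}.$$

The share is the normalized utilization if $D_i\ge T_i$, and the normalized density otherwise.

A vertex is *eligible* once its job is released and its predecessors are complete. It may execute for any time between zero and its WCET. If that time is zero, it completes as soon as it is eligible. Overlapping jobs of one task may execute in parallel.

A *run* is a finite collection of jobs with legal release and execution times. Job $J$ has release time $r_J$, period $T_J$, relative deadline $D_J$ and absolute deadline $d_J=r_J+D_J$. It is *active* during $[r_J,\,r_J+\min\{T_J,D_J\})$, regardless of when it finishes.

**Definition 1.** A *$(U,\gamma)$-run* is a run in which all tensities are at most $\gamma$ and, at each instant, the shares of the active jobs sum to at most $U$.

A task that changes its period or its DAG is represented by several tasks that are active at different times. Throughout, $0<\gamma<1$ and $\delta=1-\gamma$.

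### A. Runtime Scheduling and Schedulability

Every scheduler in this paper puts the jobs of a run in a fixed total priority order. It always executes the $m$ eligible unfinished vertices of highest priority, or all of them if there are fewer. Preemption and migration are free, and the choice among vertices of one job is arbitrary.

A *static-priority scheduler* gives distinct priorities to the tasks, and orders the jobs of a task by release time. It may inspect $m$ and the whole task set, but not the run. G-DM orders tasks by relative deadline, breaking ties arbitrarily. With implicit deadlines it is G-RM. G-EDF orders jobs by absolute deadline.

## III. Background and Existing Results

**Definition 2.** A scheduler is *safe at $(U,\gamma)$* if it meets all deadlines in every $(U,\gamma)$-run, for every $m$. Its *utilization-tensity bound* at $\gamma$ is the supremum of such $U$. Its *capacity augmentation bound* is the infimum of all $b$ such that it is safe at $(1/b,1/b)$.

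The published bounds for DAG tasks concern *closed* systems, where every task counts towards $U$ at all times. For implicit deadlines, the condition given for G-EDF in [5] is $U\le(1-\gamma)^2$. The condition given for G-RM in [2] is

$$U\le\frac{(1-\gamma)(2-\gamma)}{4-\gamma}.\tag{1}$$

For sequential jobs in open systems, the known thresholds can be written in terms of

$$\varphi(U)=1-2U+U^2/2 .$$

The exact uniprocessor bound $2-\sqrt2$ of [6] solves $\varphi(U)=0$. The multiprocessor threshold $3-\sqrt7$ of Lundberg and Lennerstad [8] solves $\varphi(U)=U$. Our proofs do not assume any of these results.

## IV. A Direct Analysis for G-DM

Fix a $(U,\gamma)$-run with $0<U<1$. All work is divided by $m$, so the platform executes at most one unit of work per time unit. Let $w_J$ be the actual work of job $J$. The *fluid schedule* executes $w_J$ at a constant rate while $J$ is active. This rate is at most the share of $J$.

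The *level* of a job $K$ consists of $K$ and all jobs of higher priority. Let $W_K(s,t)$ and $F_K(s,t)$ be the work of this level executed during $[s,t)$ by the real and the fluid schedule. Define

$$\mathrm{lag}_K(t)=F_K(-\infty,t)-W_K(-\infty,t).$$

This function is continuous and vanishes outside a bounded interval. Since $F_K(s,t)\le U(t-s)$,

$$W_K(s,t)\le U(t-s)+\mathrm{lag}_K(s)-\mathrm{lag}_K(t).\tag{2}$$

A finished job contributes at most zero to the lag. Hence a level with positive lag contains a released, unfinished job.

The first lemma is Graham's argument [13].

**Lemma 1.** *Let $J$ belong to level $K$ and be unfinished throughout $[r_J,t)$. Put $a=t-r_J$. Then $W_K(r_J,t)\ge a-\gamma D_J$, and*

$$(1-U)a\le\gamma D_J+\mathrm{lag}_K(r_J)-\mathrm{lag}_K(t).\tag{3}$$

*Proof.* Whenever the level occupies fewer than $m$ processors, all eligible unfinished vertices of $J$ execute. The longest remaining path of $J$ then shrinks at unit rate. Such instants have total length at most $\gamma D_J$, which gives the first claim. Combining it with (2) gives (3). ∎

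The next lemma limits how far the real schedule can run ahead. Its quadratic term is the one that appears for sequential jobs in [6], [9].

**Lemma 2.** *Under G-DM, $-\mathrm{lag}_K(t)\le(U-U^2/2)D_K$ for all $K$ and $t$.*

*Proof.* Inactive jobs contribute nonnegative lag. Number the active jobs of the level by increasing age $a_1\le a_2\le\cdots$. Let $e_j$ be the work already executed for job $j$, and let $e=\sum_j e_j$.

The first $j$ jobs were released within the last $a_j$ time units, so $a_j\ge e_1+\dots+e_j$. Each job is active for at most $D_K$ time units, so job $j$ has fluid rate at least $e_j/D_K$. In particular $e\le UD_K$. Therefore

$$-\mathrm{lag}_K(t)\le e-\sum_j\frac{e_j(e_1+\dots+e_j)}{D_K}\le e-\frac{e^2}{2D_K}.$$

The last expression increases with $e$ on $[0,UD_K]$. ∎

**Lemma 3.** *Under G-DM, job $K$ meets its deadline if $\mathrm{lag}_K(r_K)\le\lambda D_K$ and $\gamma+\lambda\le\varphi(U)$.*

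*Proof.* Let $R$ be the response time of $K$. By (3) and Lemma 2,

$$(1-U)R\le(\gamma+\lambda+U-U^2/2)D_K\le(1-U)D_K.\qquad∎$$

The function $(1-U)\varphi(U)$ decreases from $1$ to $0$ on $[0,2-\sqrt2]$. Let $A(\gamma)$ be the point of this interval where it equals $\gamma$.

**Theorem 1.** *With arbitrary deadlines, G-DM is safe at $(U,\gamma)$ whenever $U\le A(\gamma)$.*

*Proof.* Let $t$ maximize $\mathrm{lag}_K$, and suppose that the maximum is positive. Let $J$ be the earliest released job of the level that is unfinished at $t$, and let $a=t-r_J$.

All jobs of the level released before $r_J$ are finished, so $\mathrm{lag}_K(t)\le Ua$. By (3) and the choice of $t$, we have $(1-U)a\le\gamma D_K$. Thus at all times

$$\mathrm{lag}_K\le\frac{\gamma U}{1-U}D_K.\tag{4}$$

Lemma 3 applies, because $\gamma+\gamma U/(1-U)=\gamma/(1-U)\le\varphi(U)$. ∎

## V. New Analysis for G-RM

The factor $1/(1-U)$ in (4) measures the compounding of delays. Section VI shows that it is real for arbitrary deadlines. We now remove it for implicit deadlines.

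The idea is that a job which stalls others is normally still far from its deadline. It therefore keeps holding its share, and that share is unavailable to new jobs. The following key lemma makes this precise for any job-level priority order.

**Lemma 4.** *Let deadlines be implicit and let $0<\theta\le1$. Let $J$ be the earliest released job of level $K$ that is unfinished at $t$, with $s=r_J\le t$ and $a=t-s$. Suppose that*

$$s-r_H\le(1-\theta)T_H\tag{5}$$

*for every job $H$ of the level that is released before $s$, is unfinished at $s$, and has $\mathrm{lag}_H(s)\ge0$. Then*

$$\mathrm{lag}_K(t)\le Ua-\theta(a-\gamma T_J).$$

*Proof.* Call a job of level $K$ *old* if it is released before $s$. For an old job $H$, let $x_H$ and $y_H$ be its remaining work at $s$ in the real and the fluid schedule. Let $X$ and $Y$ be the sums over all old jobs, so that $\mathrm{lag}_K(s)=X-Y$.

We first show that $Y\ge\theta X$. Let $H_0$ be the lowest-priority job of level $K$ with $\mathrm{lag}_{H_0}(s)<0$, if there is one. We split the old jobs into two groups.

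- The old jobs in level $H_0$ together satisfy $\sum y_H>\sum x_H\ge\theta\sum x_H$.
- Every other old job $H$ has $\mathrm{lag}_H(s)\ge0$. If $x_H>0$, then (5) gives $y_H\ge\theta w_H\ge\theta x_H$. If $x_H=0$, then $y_H\ge\theta x_H$ trivially.

Summing gives $Y\ge\theta X$.

By the choice of $J$, all old jobs finish by $t$. Hence $W_K(s,t)=X+N$, where $N\ge0$ is the work executed for the other jobs of the level. It follows that

$$\mathrm{lag}_K(t)=(X-Y)+F_K(s,t)-(X+N)\le Ua-\theta X-N\le Ua-\theta\,W_K(s,t).$$

Lemma 1 completes the proof. ∎

### A. Utilization-Tensity Bound

A bound on earlier lags implies (5), and (5) in turn bounds later lags. This permits an induction over time.

**Lemma 5.** *Let deadlines be implicit and let $\gamma(1+U)<(1-U)^2$. Under G-RM, $\mathrm{lag}_K(t)\le\gamma UT_K$ for all $K$ and $t$.*

*Proof.* Take any $\gamma'>\gamma$ with $\gamma+\gamma'U\le(1-U)^2$. Suppose that $\mathrm{lag}_K(t)=\gamma'UT_K$ for some $K$ and $t$, and choose such a pair with $t$ smallest. This lag is positive, so the job $J$ of Lemma 4 exists.

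Consider a job $H$ as in that lemma. Since $r_H<t$, we have $\mathrm{lag}_H(r_H)\le\gamma'UT_H$. Applying (3) to $H$ in its own level gives

$$(1-U)(s-r_H)\le(\gamma+\gamma'U)T_H\le(1-U)^2T_H .$$

So (5) holds with $\theta=U$. Lemma 4 yields $\mathrm{lag}_K(t)\le\gamma UT_J\le\gamma UT_K$, a contradiction.

By continuity, $\mathrm{lag}_K<\gamma'UT_K$ at all times. Now let $\gamma'$ decrease to $\gamma$. ∎

**Theorem 2.** *With implicit deadlines, G-RM is safe at $(U,\gamma)$ whenever*

$$U\le B(\gamma):=2+\gamma-\sqrt{\gamma^2+6\gamma+2}.$$

*Proof.* For $U<1$ the condition is equivalent to

$$\gamma(1+U)\le\varphi(U).\tag{6}$$

Since $\varphi(U)<(1-U)^2$, Lemma 5 applies. Lemma 3 with $\lambda=\gamma U$ finishes the proof. ∎

### B. Capacity Augmentation Bound

Setting $U=\gamma$ in Theorems 1 and 2 gives the following.

**Corollary 1.** *With implicit deadlines, G-RM has a capacity augmentation bound of at most $(3+\sqrt{11})/2<3.159$. With arbitrary deadlines, G-DM has a bound of at most $1/x\approx3.285$, where $x\in(0,1)$ solves $x=(1-x)\varphi(x)$.*

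Both values also hold for closed systems. A direct substitution shows that $B(\gamma)$ exceeds the right side of (1) exactly when $3\gamma^2-12\gamma+4>0$, that is, for $\gamma$ below about $0.367$. Above that point (1) is larger, and Theorem 4 shows that (1) does not extend to open systems.

## VI. Tightness and Optimality

All our examples use one DAG shape, taken from the G-EDF lower bound of Li et al. [3].

A *basic task* has period $T$, deadline $D\ge T$ and *nominal share* $c\le\gamma D/T$. It consists of a *head* vertex with WCET $\gamma D-cT$, followed by a *block* of $m$ parallel vertices with WCET $cT$ each. We call $cT$ the *block time*. A head is *full* if it executes for its WCET, and *empty* if it executes for zero time. Blocks always execute for their WCET.

The tensity of a basic task is $\gamma$, and its share tends to $c$ as $m\to\infty$. Each construction below involves finitely many runs, and $m$ is chosen last. It therefore suffices to keep the active nominal shares strictly below $U$. We may also assume that there are enough processors for all heads.

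A block that is not disturbed by a higher-priority head occupies either all processors or none. Such blocks behave like jobs on a single processor.

**Lemma 6.** *Let a job of a basic task, the* victim, *have the lowest priority, release time $0$, deadline $1$ and a full head. Suppose that no other head needs execution after time $0$, and that so far every block has occupied all processors or none. Let $Q(t)$ be the block time of other jobs that is left over at $0$ or released in $[0,t)$. If $Q(t)>t-\gamma$ for all $t\in(0,1]$, the victim misses its deadline.*

*Proof.* The victim executes only when no other block is pending, and it needs at least $\gamma$ such time. If it finishes at $f\le1$, then no other block is pending just before $f$. Hence $f\ge Q(f)+\gamma$, a contradiction. ∎

In the next two constructions, the staggered final releases follow the worst-case pattern of [6].

### A. Arbitrary Deadlines

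**Theorem 3.** *With arbitrary deadlines, no static-priority scheduler is safe at $(U,\gamma)$ if $U>A(\gamma)$. Hence $A(\gamma)$ is the exact bound of G-DM, and it is optimal among static priorities.*

*Proof.* Choose $V$ with $A(\gamma)<V<\min\{U,2-\sqrt2\}$. For large $n$, put $h=V/n$ and $s_i=1-ih$ for $1\le i\le n$. The task set contains two copies of each of the following basic tasks, all with deadline $1$:

- a *feeder* with period $h$ and nominal share $V$;
- for each $i$, a *middle* task with period $s_i-h$ and a *last* task with period $1$, both with nominal share $h$.

The lowest-priority task supplies the victim. All other jobs come from the remaining copies.

*Step 1: building a backlog.* Let a feeder release jobs with full heads at $0,h,2h,\dots$, with enough processors for all heads. Heads complete in release order, so a pending block has priority over every unfinished head. Heads therefore advance exactly when no block is pending.

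Let $\beta$ be the supremum over $k$ of the block time not yet executed at $kh$, counting the first $k$ jobs. Suppose that $\beta$ is finite. Then:

- at most $\beta/(Vh)+1$ heads are unfinished at any time;
- at most $(1-V)kh+\beta$ time in $[0,kh]$ is free of blocks;
- at least $k-\beta/(Vh)$ heads complete by $kh$.

Counting the execution received by heads gives

$$\Big(\frac{\beta}{Vh}+1\Big)\big((1-V)kh+\beta\big)\ge\Big(k-\frac{\beta}{Vh}\Big)(\gamma-Vh).$$

Letting $k\to\infty$ yields $\beta\ge V(\gamma-h)/(1-V)$. So, whether or not $\beta$ is finite, some $k$ leaves a backlog of at least $V(\gamma-2h)/(1-V)$.

Keep only these $k$ jobs, and shift time so that $kh$ becomes $0$. Cut the execution time of each unfinished head to the amount it has received. The schedule before $0$ is unchanged, because higher-priority blocks have held all processors since that head last ran, or since its release if it never ran.

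*Step 2: the miss.* Release the victim at $0$, all $n$ middle jobs at $h$, and last job $i$ at $s_i$. Middle and last jobs have empty heads. Only the victim is active during $[0,h)$, and if it is a feeder job it is inactive afterwards. The active nominal shares thus never exceed $V+h<U$.

The middle jobs bring block time $V-V^2/2-O(h)$, and the last jobs bring $V$. Therefore

$$Q(1)\ge\frac{\gamma V}{1-V}+2V-\frac{V^2}{2}-O(h)>1-\gamma$$

for small $h$, because $\gamma/(1-V)>\varphi(V)$. For $h<t\le1$ we have $Q(t)\ge Q(1)-(1-t)>t-\gamma$. For $t\le h$ we have $t-\gamma<0$. Lemma 6 applies. ∎

In particular, the capacity augmentation bound for G-DM in Corollary 1 is exact in open systems.

### B. Implicit Deadlines

Put $\mu=\sqrt{1+\gamma^2}-1$ and define

$$\bar B(\gamma)=\begin{cases}B(\gamma),&\gamma\ge1/\sqrt8,\\[2pt] 2-\gamma-\mu-\sqrt{2\delta(1+\gamma-\mu)},&\gamma<1/\sqrt8.\end{cases}$$

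The next lemma describes the final release times in a continuous limit.

**Lemma 7.** *There is a union $S\subset(0,1]$ of at most two intervals, of total length $\bar B(\gamma)$, such that*

$$Q_0(t):=\int_S\min\{1,s/\delta\}\,ds+\mathbf 1[t>\delta]\int_S(s-\delta)^+ds+|S\cap[0,t]|\ \ge\ t-\gamma$$

*for all $t\le1$.*

*Proof.* We distinguish two cases.

**Case 1: $\gamma\ge1/\sqrt8$.** Write $B=B(\gamma)$ and take $S=[1-B,1]$. By (6), $B\le\gamma$, so $S\subset[\delta,1]$. Also $B\ge1-2\gamma$, because substituting $U=1-2\gamma$ turns (6) into $8\gamma^2\ge1$.

For $t\le\delta$ we get $Q_0(t)=B\ge t-\gamma$. Moreover $Q_0(1)=B(2+\gamma)-B^2/2=1-\gamma$. So for $t>\delta$ we get $Q_0(t)\ge Q_0(1)-(1-t)=t-\gamma$.

**Case 2: $\gamma<1/\sqrt8$.** Let $z$ be the smaller root of

$$\frac{z^2}{2\delta}-2z+1+\mu-3\gamma=0 .$$

The left side is positive at $0$ and negative at $\delta$, so $0<z<\delta$. Take $S=[\delta-z,\delta]\cup[\delta+\mu,1]$. Its length is $z+\gamma-\mu=\bar B(\gamma)$.

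The first integral equals $|S|-z^2/(2\delta)=\delta-z-\gamma$. The second equals $(\gamma^2-\mu^2)/2=\mu$. Hence $Q_0(t)=t-\gamma$ on $S$, and $Q_0(t)\ge t-\gamma$ elsewhere. ∎

**Theorem 4.** *With implicit deadlines, no static-priority scheduler is safe at $(U,\gamma)$ if $U>\bar B(\gamma)$. Hence, for $\gamma\ge1/\sqrt8$, $B(\gamma)$ is the exact bound of G-RM, and it is optimal among static priorities.*

*Proof.* Take $S$ from Lemma 7, and choose $V$ with $|S|<V<\min\{U,1\}$. For large $n$, put $c=V/n$ and $g=\gamma-c$. Choose $s_i\in S$ with $|S\cap[0,s_i]|=(i-\frac12)|S|/n$ for $1\le i\le n$.

*Step 1: a pattern against a victim of period $1$.* For each $i$, release the following jobs. Each belongs to its own basic task of nominal share $c$.

- A job of period $P_i=\min\{1,s_i/(1-g)\}$ is released at $-gP_i$ with a full head. Its block becomes eligible at $0$.
- If $s_i>1-g$, a job of period $s_i-(1-g)$ is released at $1-g$ with an empty head.
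- A job of period $1$ is released at $s_i$ with an empty head.

For each $i$ these jobs are active in disjoint intervals. Together with a victim of nominal share $c$, the active nominal shares are at most $V+c<U$.

The block times form Riemann sums for the three terms of $Q_0$. Hence, uniformly in $t\in(0,1]$ as $n\to\infty$,

$$Q(t)\ge\frac{V}{|S|}Q_0(t-c)-o(1)\ge t-\gamma+\Big(\frac V{|S|}-1\Big)Q_0(0)-o(1).$$

Since $Q_0(0)>0$, Lemma 6 applies for large $n$. Fix such an $n$.

*Step 2: every priority assignment.* Let $\mathcal P$ be the set of all finite products of the pattern's periods that are at least $V$. These periods are at most $1$, so $\mathcal P$ is finite. For each $P\in\mathcal P$, include two copies of every task of the pattern, with time scaled by $P$.

Let the lowest-priority task supply the victim. Its period $P'$ is a product of the pattern's periods. If $P'\ge V$, then $P'\in\mathcal P$, and the scaled pattern causes a miss. If $P'<V$, release $n$ jobs of period $1$ with empty heads together with the victim. Their blocks fill its whole scheduling window. ∎

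Since $\bar B(0.3176)<0.3176$, Theorem 4 and Corollary 1 give the following.

**Corollary 2.** *In open systems with implicit deadlines, the capacity augmentation bound of G-RM lies between $3.148$ and $3.159$. The lower value applies to every static-priority scheduler.*

## VII. G-RM versus Job-Level Priorities

Deadlines are implicit throughout this section.

### A. G-EDF

**Theorem 5.** *The utilization-tensity bound $E(\gamma)$ of G-EDF in open systems satisfies*

$$1-\sqrt{1-(1-\gamma)^2}\ \le\ E(\gamma)\ \le\ 2(1-\sqrt\gamma)^2 .$$

*Hence $E(\gamma)=(1+o(1))(1-\gamma)^2/2$ as $\gamma\to1$.*

*Proof of the lower bound.* Let $0<U<1-\sqrt{1-\delta^2}$, and put $\theta=U/\delta<1$. Then

$$(1-\theta)(1-U)-\gamma(1+\theta)=(\delta^2-2U+U^2)/\delta>0 .$$

Take any $\varepsilon>0$ so small that $\gamma(1+\theta)T_H+\varepsilon\le(1-\theta)(1-U)T_H$ for all jobs $H$. We claim that

$$\mathrm{lag}_K(t)<\gamma\theta(d_K-t)+\varepsilon\qquad\text{for all $K$ and all } t\le d_K .$$

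Otherwise, take a violation with $t$ smallest. The lag is positive, so the job $J$ of Lemma 4 exists. For a job $H$ as in that lemma, $\mathrm{lag}_H(r_H)\le\gamma\theta T_H+\varepsilon$. Then (3) and the choice of $\varepsilon$ give (5).

Since $d_J\le d_K$, we have $T_J\le a+d_K-t$. Lemma 4 now gives

$$\mathrm{lag}_K(t)\le(U-\theta\delta)a+\gamma\theta(d_K-t)=\gamma\theta(d_K-t),$$

a contradiction.

Letting $\varepsilon\to0$ gives $\mathrm{lag}_K(d_K)\le0$. The fluid schedule completes the whole level by $d_K$, so the real schedule does too.

*Proof of the upper bound.* Let $U>2(1-\sqrt\gamma)^2$, and choose $V$ with $(1-\sqrt\gamma)^2<V<\min\{U/2,\delta\}$. For large $n$, put $c=V/n$ and $g=\gamma-c$. Then $0<1-g-V<2\sqrt{gV}$. Define

$$P_0=0,\qquad P_1=1,\qquad gP_{j+1}=(1-g-V)P_j-VP_{j-1}.$$

The characteristic roots are not real, so there is a first $N\ge2$ with $P_{N+1}\le0$. Put $r_1=0$ and $r_{j+1}=r_j+VP_{j-1}+gP_j$ for $j\le N$. The recurrence gives $r_j+P_j=r_{j+2}$ for $j<N$.

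For $1\le j\le N$, release at $r_j$ a group of $n$ jobs of distinct basic tasks, with nominal share $c$ and full heads. Group $j<N$ has period $P_j$. Group $N$ has a period $P^*$ slightly larger than $r_{N+1}-r_N$.

Deadlines increase with $j$, and at most two groups are active at once. By induction, group $j<N$ waits $VP_{j-1}$ for the blocks of the previous group, executes its heads, and starts its own blocks at $r_{j+1}$. Likewise, group $N$ finishes at $r_N+VP_{N-1}+(g+V)P^*$.

From $P_{N+1}\le0$ we get

$$(1-g-V)(VP_{N-1}+gP_N)\le(1-V)VP_{N-1}<VP_{N-1}.$$

So $(1-g-V)P^*<VP_{N-1}$ when $P^*$ is close enough to $r_{N+1}-r_N$. Group $N$ then misses its deadline. ∎

**Corollary 3.** *In open systems, G-RM has a strictly larger bound than G-EDF for every $\gamma\ge4/9$. The ratio tends to infinity as $\gamma\to1$.*

*Proof.* By (6), $B(\gamma)>\delta/(2+\gamma)$. With $x=\sqrt\gamma$, the inequality $2(1-x)^2\le\delta/(2+\gamma)$ reads $2(1-x)(2+x^2)\le1+x$. It holds at $x=2/3$, its left side decreases, and its right side increases. The second claim follows from Theorem 5. ∎

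### B. Timing-Based Priority Rules

Call a scheduler *timing-based* if its priority order depends only on the names, release times and deadlines of the jobs. It may know all future releases. This class contains G-RM, G-EDF, FIFO, and every rule that computes a priority point from a release time and a deadline, provided ties are broken without reference to the DAGs.

**Theorem 6.** *For $\gamma>2/3$, no timing-based scheduler is safe at $(U,\gamma)$ if $U>(1-\gamma)/(3\gamma)$. Hence, as $\gamma\to1$, the best bound in this class is $(1+o(1))(1-\gamma)/3$, and G-RM attains it.*

*Proof.* Choose $V$ with $\delta/(3\gamma)<V<\min\{U,\delta/2\}$. Put $c=V/n$ and $g=\gamma-c$. Take $n$ and $N$ so large that

$$V+c<U,\qquad g\ge2/3,\qquad Vg\,(1+2\cos(\pi/N))>\delta .$$

Let $P_j=\sin(j\pi/N)$ for $0\le j\le N$. For $0<j<N$ we have $P_{j-1}+P_{j+1}=2\cos(\pi/N)P_j$, and so $P_{j\pm1}\le2P_j$. Put $r_1=0$ and $r_{j+1}=r_j+gP_j$.

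For $0<j<N$, release at $r_j$ a group of $n$ *long* jobs with period $P_j$. For a small $h>0$, release a *short* job with period $h$ at each multiple of $h$ in $[0,r_N)$. Every job has its own task.

These data fix the priority order, and we now choose the DAGs. The lowest-priority job is the victim. It belongs to a basic task of nominal share $c$ and has a full head. Jobs not mentioned below have negligible volume and execute for zero time.

**Case 1: the victim is short.** Suppose it is released at $t\in[r_j,r_{j+1})$. Give each job of group $j$ nominal share $c$ and a head that executes for $t-r_j$. The blocks start at $t$ and last for $VP_j>h$, so the victim misses its deadline.

**Case 2: the victim belongs to group $j$.** Put $q=r_j+(1-g)P_{j-1}$. Since $g\ge2/3$, we have $q\le r_{j+1}$. We use three sources of interference, omitting a group if it does not exist.

- The jobs of group $j-1$ get nominal share $c$ and full heads. Their blocks start at $r_j$ and finish by $q$, when the group ceases to be active.
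- The short jobs whose windows lie in $[q,r_{j+1}]$ get nominal share $V$ and empty heads.
- The jobs of group $j+1$ get nominal share $c$ and empty heads. Their blocks finish within the victim's window, because $VP_{j+1}\le\delta P_j$.

The active nominal shares are at most $V+c$. The block time inside the victim's window is at least

$$V\big(P_{j-1}+(r_{j+1}-q-2h)+P_{j+1}\big)\ge Vg\,(P_{j-1}+P_j+P_{j+1})-2h .$$

For small $h$ this exceeds $\delta P_j$, so the victim misses its deadline.

The final claim follows from Theorem 2 and $B(\gamma)>\delta/(2+\gamma)$. ∎

## VIII. Numerical Comparison

The table evaluates the bounds for open systems, rounded to three decimals. A single number is an exact bound. An interval gives the proved lower and upper bounds.

| $\gamma$ | G-DM, arbitrary deadlines | G-RM, implicit deadlines | G-EDF, implicit deadlines |
|---|---|---|---|
| 0.1 | 0.460 | [0.484, 0.491] | [0.564, 0.935] |
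| 0.2 | 0.375 | [0.400, 0.406] | [0.400, 0.611] |
| 0.3 | 0.307 | [0.328, 0.330] | [0.286, 0.409] |
| 0.4 | 0.249 | 0.265 | [0.200, 0.270] |
| 0.5 | 0.198 | 0.209 | [0.134, 0.172] |
| 0.7 | 0.110 | 0.113 | [0.046, 0.053] |
| 0.9 | 0.034 | 0.035 | [0.005, 0.005] |

Numerically, $\bar B(\gamma)-B(\gamma)$ stays below $0.0071$ and is largest near $\gamma=0.135$. Both functions tend to $2-\sqrt2$ as $\gamma\to0$, while the bound of G-EDF tends to $1$. So in open systems the reversal suggested in [2] holds for the schedulers themselves.

## IX. Related Work

**DAG tasks.** The closest work is [2], which supplied the questions studied here. Capacity augmentation was introduced by Li et al. [3]. Earlier values for G-RM in closed systems are $2+\sqrt3$ [4] and about $3.62$ [11]. Chen and Agrawal [12] gave further utilization-based tests, and utilization-tensity bounds for G-EDF appear in [5]. For arbitrary deadlines, Bonifaci et al. [10] proved speedup bounds of $2-1/m$ for G-EDF and $3-1/m$ for G-DM, together with simple sufficient tests.

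**Open systems.** The model, the bound $2-\sqrt2$ and the optimality of deadline-monotonic order for sequential jobs are due to Abdelzaher et al. [6]. Multiprocessor versions cover infinitesimal jobs [7] and sequential jobs [8]. Lemma 3 with $\gamma=\lambda=0$ corresponds to the stage delay theorem of [9]. In [6]–[8], a job cannot sharply increase its parallelism after a sequential phase, which is the effect that Lemma 4 controls.

**Techniques.** Comparison with a fluid schedule through lag is standard in proportionate fairness [14] and in tardiness analysis [15]. A sequential phase resembles a self-suspension, and treating a suspension as release jitter of the same length is known to be unsafe [16]. Bounds for release jitter, such as the tight bound of Deppert et al. [17], therefore do not apply directly. Lemma 5 shows that, under its hypothesis, the aggregate lag still obeys the bound that such jitter would give.

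## X. Conclusions

For DAG tasks in open systems, we determined the best utilization-tensity bound achievable with static priorities. The result covers all tensities for arbitrary deadlines, and all tensities of at least $1/\sqrt8$ for implicit deadlines. Deadline-monotonic order attains the bound in both cases. As the tensity approaches one with implicit deadlines, G-RM is asymptotically optimal among timing-based rules, while G-EDF loses an unbounded factor.

Two gaps remain: the small one for G-RM below tensity $1/\sqrt8$, and the larger one for G-EDF away from tensity one. Our counterexamples rely on tasks joining and leaving, so they do not establish tightness for closed systems.
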